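\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\def\sR{\mathbb{R}}\def\sC{\mathbb{C}}\def\sN{\mathbb{N}}
\def\sE{\mathbb{E}}\def\sP{\mathbb{P}}\def\sS{\mathbb{S}}\def\sL{\mathbb{L}}
\def\cA{\mathcal{A}}\def\cJ{\mathcal{J}}\def\cK{\mathcal{K}}\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}\def\cR{\mathcal{R}}\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}
\def\d{\mathrm{d}}\def\eps{\varepsilon}\def\HS{\mathrm{HS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
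\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Logarithmic Regret for Episodic Continuous-Time\\ Linear-Quadratic Reinforcement Learning with Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic linear-quadratic reinforcement learning in continuous time over a finite horizon. For fully observed systems, Basei, Guo, Hu and Zhang bounded the regret after $M$ episodes by $\cO((\ln M)(\ln\ln M+\ln(1/\delta)))$ with probability $1-\delta$. We prove the bound $\cO(\ln M+\ln(1/\delta))$ when only part of the state is observed. The drift coefficients, the noise and initial law of the hidden coordinates, and the number of these coordinates are unknown within a compact class. If the Kalman filters start in equilibrium, the bound holds for every horizon, and for output costs it needs only the nondegeneracy condition of the fully observed theory. For arbitrary Gaussian initial laws, it holds for every controllable and observable system with nondegenerate noise and cost and an injective input matrix, at all but finitely many horizons. The latter proof compares the complex poles of the control and filtering Riccati equations. The learner needs to record only two output values per episode. With one recorded value, we show that learners using bounded affine policies can be forced to have regret of order $\sqrt M$.
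\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a greedy learner can have logarithmic regret if the optimal policy itself generates informative data. For linear-quadratic (LQ) problems over a finite horizon, this self-exploration property is known when the whole state is observed. This paper proves it, and the resulting regret bound, for output feedback.

\subsection{Discrete-time RL}

Along one trajectory of a fully observed LQ system, the optimal regret generally grows like the square root of time \cite{SF}. Logarithmic rates are possible when part of the model is known \cite{CCK}.

For partially observed (LQG) systems, certainty equivalence has a quadratic performance gap \cite{MTR}. Lale et al.\ \cite{Lale} obtain polylogarithmic regret by assuming that the comparison controllers are persistently exciting. The optimal stationary controller need not be so, and Ziemann and Sandberg \cite{ZS} prove square-root lower bounds. Recently, Liu \cite{Liu} classified the minimax rates on compact affine LQG families through the exponent of an information inequality. These results concern stationary controllers and a single trajectory. In system identification, it is classical that deliberately switching between regulators can restore closed-loop identifiability \cite{SLG,BT}.

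\subsection{Continuous-time RL}

The closest work is that of Basei, Guo, Hu and Zhang \cite{BGHZ}. They consider a fully observed system whose optimal gain satisfies
\begin{equation}\label{eq:old}
v^\top K_t=0\ \text{ for all }t\in[0,T]\quad\Longrightarrow\quad v=0 .
\end{equation}
From complete trajectories they obtain the regret $\cO((\ln M)(\ln\ln M+\ln(1/\delta)))$. Their discrete-time algorithm has an additional term, which is linear in $M$ on a fixed grid.

Linear-convex models are treated in \cite{GHZ,STZ}, with expected regret $\cO((\ln M)^2)$ under self-exploration in \cite{STZ}. Blanchet, Hao and Xu \cite{BHX} obtain $\cO((\ln M)(\ln\ln M))$ for Euler models of parametric diffusions, uniformly in the stepsize and relative to the Euler optimum. They also obtain $\cO(\ln M)$ under accuracy hypotheses on fitted critics. Learning from discrete measurements is studied in \cite{ZLZ,YZ}, and from randomly timed measurements in \cite{Zhao}. All these works observe every coordinate of the state. We know of no logarithmic regret bound for the episodic continuous-time LQG problem.

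\paragraph{Issues and challenges from hidden states.}
With full observation, a perturbation $(\bar A,\bar B)$ of the drift is invisible under the optimal policy only if $\bar A+\bar BK_t\equiv0$. Since $K_T=0$, condition \eqref{eq:old} excludes this. That is the identifiability argument of \cite{BGHZ}, and it meets three obstacles when states are hidden.

First, the coefficients are not identifiable, and the model class is singular when the order is overestimated. Second, the Kalman gain also varies in time, so a perturbation of the filter could cancel the variation of $K_t$. Third, the optimally controlled output can have exactly the law of the output of a different, uncontrolled system (Remark \ref{rmk:example}).

\paragraph{Our work and contributions.}
\begin{itemize}[leftmargin=*]
\item The main result, Theorem \ref{thm:main}, removes the full-observation hypothesis from the logarithmic regret theorem of \cite{BGHZ}. Excitation by the optimal policy is proved from conditions on the coefficients. The algorithm is greedy after an initial cycle whose length does not depend on $M$.
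\item The bound holds with two recorded outputs per episode, or with a fixed, sufficiently fine grid, and sampling adds no term to the regret. Theorem \ref{thm:lower} shows that one recorded output is not enough.
\item The bound is $\cO(\ln M+\ln(1/\delta))$. This sharpening of the rate is the elementary part of the argument.
\end{itemize}
Unlike \cite{BGHZ}, we assume a known compact model class. Our constants are not explicit, and our least-squares problem is nonconvex.

We take the doubling cycles and the use of $K_T=0$ from \cite{BGHZ}. Comparing models by Markov parameters and fitting closed-loop moments are standard devices, used for LQG regret in \cite{Liu}. We also use the Youla parametrization of affine policies, triangular factorization \cite{GK}, and the Chandrasekhar identity \cite{Kailath}. The main new steps are Lemma \ref{lem:poles} and Proposition \ref{prop:self}.

\paragraph{Notation.}
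We write $\sS^n_0$ and $\sS^n_+$ for the positive semidefinite and positive definite matrices, $|\cdot|$ for Euclidean norms, and $\sL^2$ for spaces of square-integrable functions. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, and $Z^{-*}=(Z^{-1})^*$. The constants $C,c>0$ may change between occurrences. They never depend on $M$, $\delta$ or the cycle lengths.

\section{Problem formulation and main results}

\subsection{Linear-quadratic reinforcement learning problem with hidden states}

The learner knows $T>0$, $y_0\in\sR^p$, $R\in\sS^d_+$ and $Q_0,Q_1\in\sR^{q\times p}$. For $n\ge p$ let $\Pi=(I_p\ \ 0)\in\sR^{p\times n}$. Block indices $1$ and $2$ refer to the first $p$ and last $n-p$ coordinates. A \emph{model of order $n$} is a tuple $\theta=(A,B,S,x,\Sigma_0)$ with $A\in\sR^{n\times n}$, $B\in\sR^{n\times d}$, $x\in\sR^n$, $S,\Sigma_0\in\sS^n_0$, and
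\[
\Pi S\Pi^\top=I,\qquad \Pi x=y_0,\qquad \Pi\Sigma_0=0 .
\]
Its state $X$ and output $Y$ satisfy
\begin{equation}\label{eq:dyn}
\d X_t=(AX_t+BU_t)\,\d t+S^{1/2}\,\d W_t,\qquad X_0\sim N(x,\Sigma_0),\qquad Y_t=\Pi X_t,
\end{equation}
where $W$ is a standard Brownian motion independent of $X_0$. The cost is
\begin{equation}\label{eq:cost}
J^\theta(U)=\sE\int_0^T\big(|FX_t|^2+U_t^\top RU_t\big)\,\d t,\qquad F=Q_0\Pi+Q_1\Pi A .
\end{equation}
It penalizes the output and its drift, so it is independent of the basis of the hidden coordinates. There are two main examples.
\begin{enumerate}[(E1)]
\item \emph{Output cost:} $Q_1=0$. For $n=p$ this is the problem of \cite{BGHZ}, with state weight $Q_0^\top Q_0$.
\item \emph{Classical LQG:} $Q_0=0$, the blocks $A_{11},A_{21},B_1,S_{12}$ vanish, and $X=(Y,X')$. Then $X'$ has drift $A_{22}X'+B_2U$, the signal $A_{12}X'$ is observed in independent white noise, and the state cost is $|Q_1A_{12}X'|^2$.
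\end{enumerate}

Let $\xi$ be the output for $U=0$. Since $Y-\xi$ is a causal function of $U$, we use the usual class of admissible controls: square-integrable processes that are progressively measurable for the filtration of $\xi$. Define
\begin{align}
-\dot P_t&=A^\top P_t+P_tA-P_tBR^{-1}B^\top P_t+F^\top F,\quad P_T=0, & K_t&=-R^{-1}B^\top P_t,\label{eq:P}\\
\dot\Sigma_t&=A\Sigma_t+\Sigma_tA^\top+S-L_tL_t^\top,\quad t\ge0, & L_t&=(\Sigma_tA^\top+S)\Pi^\top.\label{eq:Sigma}
\end{align}
Then $\Pi\Sigma_t=0$ and $\Pi L_t=I$. By Kalman--Bucy theory \cite[Chapter 10]{LS}, the conditional mean $\hat X$ of $X$ solves
\begin{equation}\label{eq:filter}
\d\hat X_t=(A\hat X_t+BU_t)\,\d t+L_t\,\d\nu_t,\quad \hat X_0=x,\qquad
\d\nu_t=\d Y_t-\Pi(A\hat X_t+BU_t)\,\d t .
\end{equation}
The innovation $\nu$ is a standard Brownian motion that does not depend on $U$, and $\Sigma_t$ is the error covariance. The optimal control is $U_t=K_t\hat X_t$.

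An \emph{affine policy} is a pair $\pi=(\kappa,\cK)$ of square-integrable functions, acting by
\[
U_t=\kappa_t+\int_0^t\cK(t,s)\,\d Y_s .
\]
We write $\|\pi\|$ for its $\sL^2$ norm and $J^\theta(\pi)$ for its cost. Substituting $U=K\hat X$ in \eqref{eq:filter} and solving for $\hat X$ gives an affine policy $\pi^\theta$, the \emph{greedy policy} of $\theta$.

The true model $\theta^\star$ is unknown, and a star marks the objects associated with it. In episode $i$ the learner chooses a policy $\pi_i$ from its earlier records, and \eqref{eq:dyn} is run with fresh randomness. As in \cite{BGHZ}, the regret is
\[
\cR(M)=\sum_{i=1}^M\big(J^{\theta^\star}(\pi_i)-J^{\theta^\star}(\pi^{\theta^\star})\big).
\]

\subsection{Least-squares algorithm and its regret bound}

The learner knows a class $\Theta$, the union over $p\le n\le\bar n$ of compact sets of models of order $n$. Put $\tilde S=S+A\Sigma_0+\Sigma_0A^\top$, and call
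\begin{equation}\label{eq:markov}
\Pi A^ix,\qquad \Pi A^iB,\qquad \Pi A^i\tilde S(A^\top)^j\Pi^\top
\end{equation}
the \emph{Markov parameters} of $\theta$. Let $\rho(\theta,\theta')$ be the largest distance between corresponding Markov parameters with $0\le i,j<2\bar n$. This is a continuous pseudometric on $\Theta$.

The feedback loop reads $Y$ continuously, as it reads the state in both algorithms of \cite{BGHZ}. Only finitely many values are recorded for learning, by one of the following schemes. Each turns an episode into a function $\zeta\in\sL^2([0,T]^2)$.
\begin{enumerate}[(S1)]
\item \emph{Two random times.} Draw $\tau,\tau'$ uniformly from $[0,T]$, independently of each other and of everything else. Set $\zeta(t,s)=(Y_\tau,Y_\tau Y_{\tau'}^\top)\mathbf 1_{\{\tau\le t,\,\tau'\le s\}}$.
\item \emph{A fixed grid.} With $t_i=iT/N$, set $\zeta=(Y_{t_i},Y_{t_i}Y_{t_j}^\top)$ on $(t_{i-1},t_i]\times(t_{j-1},t_j]$.
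\end{enumerate}
Let $\mu(\theta,\pi)$ be the mean of $\zeta$ under the model $\theta$ and the policy $\pi$. Let $e_0=0$, and let $e_1,\dots,e_d$ be the standard basis of $\sR^d$. We regard these vectors as constant policies. Minimizers below are chosen measurably, which is possible by compactness and continuity.

\begin{algorithm}[H]
\caption{Least-squares algorithm with hidden states}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Theta$, $\delta\in(0,1)$, $m_0\in\sN$. Put $m_\ell=2^\ell m_0$ and $r=(\ln(2/\delta)/m_0)^{1/4}$.
\STATE For $i=0,\dots,d$, run $e_i$ for $m_0$ episodes and let $\hat\mu_{0,i}$ be the average of $\zeta$.
\STATE Choose $\theta_1\in\argmin_{\theta\in\Theta}\max_i\|\mu(\theta,e_i)-\hat\mu_{0,i}\|$. Put $\Theta_1=\{\theta\in\Theta:\rho(\theta,\theta_1)\le r\}$.
\FOR{$\ell=1,2,\dots$}
\STATE Run $\pi^{\theta_\ell}$ for $m_\ell$ episodes and let $\hat\mu_\ell$ be the average of $\zeta$.
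\STATE Choose $\theta_{\ell+1}\in\argmin_{\theta\in\Theta_1}\|\mu(\theta,\pi^{\theta_\ell})-\hat\mu_\ell\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Assumption}\label{H}
The model $\theta^\star$ belongs to $\Theta$, the covariance $\Sigma^\star_t$ converges as $t\to\infty$, and $L^\star_\infty=\lim_{t\to\infty} L^\star_t$ satisfies
\begin{equation}\label{eq:new}
v^\top K^\star_tL^\star_\infty=0\ \text{ for all }t\in[0,T]\quad\Longrightarrow\quad v=0 .
\end{equation}
\end{Assumption}

By analyticity, \eqref{eq:new} does not depend on $T$. With full observation, $\Sigma^\star_t=0$ and $L^\star_t=I$, so it is exactly \eqref{eq:old}. The next proposition shows that the two conditions also agree in (E1) with hidden states.

\begin{Proposition}\label{prop:suff}
Let $\theta$ be a model of order $n$.
\begin{enumerate}[(1)]
\item If $S\in\sS^n_+$ and $(A,\Pi)$ is observable, then $\Sigma_t\to\diag(0,\Sigma')$ with $\Sigma'\in\sS^{n-p}_+$.
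\item Suppose that $\Sigma_t$ converges and $\rank(FL_\infty)=\rank F$. The rank condition always holds if $Q_1=0$. Then for $v\in\sR^d$,
\[
v^\top K_tL_\infty\equiv0\iff v^\top K_t\equiv0\iff FA^iBR^{-1}v=0\ \text{ for all }i\ge0 .
\]
\end{enumerate}
\end{Proposition}

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{H}) and one of the following conditions.
\begin{enumerate}[(a)]
\item For every model in $\Theta$, the function $t\mapsto\Sigma_t$ is constant.
\item The controllable subspace of $(A^\star,B^\star)$ and the subspace $\bigcap_{i\ge0}\ker(F^\star(A^\star)^i)$ together span the state space of $\theta^\star$.
\end{enumerate}
Then there is a finite set $\cT\subset(0,\infty)$, depending only on $\theta^\star,Q_0,Q_1,R$ and empty whenever $\Sigma^\star_t$ is constant, with the following property. For every $T\notin\cT$ there are constants $C_0,C',N_0$ such that, for all $\delta\in(0,1)$ and $m_0\ge C_0\ln(2/\delta)$, Algorithm \ref{alg} with (S1), or with (S2) and any $N\ge N_0$, satisfies with probability at least $1-\delta$
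\[
\cR(M)\le C'(m_0+\ln M)\qquad\text{for all }M\in\sN .
\]
Moreover, for some $\eps_0>0$, the same bound holds with the same constants when the true model is any $\theta^\circ\in\Theta$ with $\rho(\theta^\circ,\theta^\star)\le\eps_0$.
\end{Theorem}

The choice $m_0=\lceil C_0\ln(2/\delta)\rceil$ gives $\cO(\ln M+\ln(2/\delta))$. The loss per episode is bounded, so for a known $M\ge2$ the choice $\delta=1/M$ gives $\sE\cR(M)=\cO(\ln M)$.

Case (a) needs neither controllability nor observability. It contains the fully observed problem of \cite{BGHZ}, all models in innovations form ($S=LL^\top$, $\Pi L=I$, $\Sigma_0=0$), and LQG models with the stationary filter initialization used in \cite{ZS}. Case (b) places no restriction on the other models in $\Theta$.

\begin{Corollary}\label{cor}
Let $\theta^\star\in\Theta$, let $S^\star$ be positive definite, and let $B^\star$ be injective. Then (H.\ref{H}) and (b) hold in each of the following cases.
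\begin{enumerate}[(1)]
\item In (E1): $Q_0$ is injective, $(A^\star,B^\star)$ is controllable and $(A^\star,\Pi)$ is observable.
\item In (E2): $Q_1$ is injective, $(A^\star_{22},B^\star_2)$ is controllable and $(A^\star_{22},A^\star_{12})$ is observable.
\end{enumerate}
Hence the regret is logarithmic for all but finitely many $T$, whatever the Gaussian initial law of the hidden coordinates.
\end{Corollary}

We do not know whether exceptional horizons actually occur.

\begin{Remark}[\textbf{Self-exploration can be only local}]\label{rmk:example}
Take $p=d=1$, $y_0=0$, $Q_0=R=1$, $Q_1=0$ and $\d Y=U\,\d t+\d W$. The optimal gain is $-\tanh(T-t)$. The optimal output is a centered Gaussian process with covariance $\cosh(T-t)\sinh(s)/\cosh T$ for $s\le t$. Now take the model of order two with $B=0$, $S=I$, $X_0=0$ and
\[
A=\begin{pmatrix}-\tanh T&1/\cosh T\\ 1/\cosh T&\tanh T\end{pmatrix}.
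\]
As $A=A^\top$ and $A^2=I$, its output covariance is $\int_0^s\cosh(T-t-s+2\sigma)\,\d\sigma/\cosh T$, which is the same function. The optimal policy of the first model therefore cannot distinguish the two. This is why Algorithm \ref{alg} confines its estimates to $\Theta_1$.
\end{Remark}

\paragraph{Sketched proof of Theorem \ref{thm:main}.}
The loss of $\pi^\theta$ is $\cO(\rho(\theta,\theta^\star)^2)$. The main task is to bound $\rho$ by the distance between closed-loop moments. By compactness, a failure of this bound produces a nonzero perturbation that is invisible under $\pi^{\theta^\star}$. Its leading Taylor coefficient expresses $v^\top K^\star_sL^\star_s$, for some $v\ne0$, through the perturbation of the filter.

In case (a) that expression is constant in $s$, hence zero, against \eqref{eq:new}. In case (b) it continues analytically wherever $L^\star$ does. But $v^\top K^\star L^\star$ inherits complex poles from the control equation, and these move with $T$ while the poles of $L^\star$ stay fixed. Finally, one supermartingale controls the estimation errors of all cycles.

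\subsection{A lower bound for one record per episode}

Let $n=p=d=2$, $y_0=0$, $Q_0=R=I$ and $Q_1=0$. Let $\vartheta_\phi$ be the model with $A=0$ and $B=O_\phi$, the rotation by the angle $\phi$. Theorem \ref{thm:main} applies to $\Theta=\{\vartheta_\phi:|\phi|\le1\}$. With two records it gives logarithmic regret uniformly for $\phi$ near zero.

\begin{Theorem}\label{thm:lower}
Fix $T,\bar C>0$. Consider any learner that, before each episode, chooses an affine policy of norm at most $\bar C$ and a time $t\in(0,T]$, and then records only $Y_t$. The choices may be adaptive and randomized. For every $M\in\sN$, one of the two models $\vartheta_{\pm M^{-1/4}}$ gives $\sE\cR(M)\ge c\sqrt M$, where $c>0$ depends only on $T$ and $\bar C$.
\end{Theorem}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:lower}}

\subsection{Riccati equations and their complex poles}

Equation \eqref{eq:Sigma}, and \eqref{eq:P} in reversed time, have the form
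\begin{equation}\label{eq:ric}
\Lambda'=D_0+D_1\Lambda+\Lambda D_1^\top-\Lambda D_2\Lambda,
\end{equation}
with $D_0,D_2,\Lambda(0)$ positive semidefinite. The solution exists on $[0,\infty)$. We use two classical facts \cite[Chapters 3--4]{KS}.
\begin{enumerate}[(R1)]
\item With $E(z)=\exp\big(z\begin{psmallmatrix}-D_1^\top&D_2\\ D_0&D_1\end{psmallmatrix}\big)$,
\[
\Lambda(t+z)=\big(E_{21}(z)+E_{22}(z)\Lambda(t)\big)\big(E_{11}(z)+E_{12}(z)\Lambda(t)\big)^{-1}.
\]
Thus $\Lambda$ extends meromorphically to $\sC$, with no poles on $[0,\infty)$. Its entries are quotients of entire functions of exponential type.
\item If $(D_1,D_0)$ and $(D_1^\top,D_2)$ are controllable, then $\Lambda(t)$ tends to a positive definite $\Lambda_\infty$, and $D_1-\Lambda_\infty D_2$ is Hurwitz. In this case $\Lambda'$ decays exponentially, because $\Lambda''=(D_1-\Lambda D_2)\Lambda'+\Lambda'(D_1-\Lambda D_2)^\top$.
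\end{enumerate}
Let $\Phi(t,s)$ be the transition matrix of $A+BK_t$.

\begin{proof}[Proof of Proposition \ref{prop:suff}]
(1) The lower right block of $\Sigma$ solves \eqref{eq:ric} with
\[
D_0=S_{22}-S_{21}S_{12}\in\sS_+^{n-p},\qquad D_1=A_{22}-S_{21}A_{12},\qquad D_2=A_{12}^\top A_{12}.
\]
An eigenvector $w$ of $D_1$ with $A_{12}w=0$ would give an eigenvector $(0,w)$ of $A$ in $\ker\Pi$. So $(D_1^\top,D_2)$ is controllable by the Hautus test, and (R2) applies.

(2) If $Q_1=0$, then $FL_\infty=Q_0$, which has the rank of $F$. In general, put $w=BR^{-1}v$, so that $v^\top K_t=-w^\top P_t$. Differentiating \eqref{eq:P} gives the Chandrasekhar identity
\[
\dot P_t=-\Phi(T,t)^\top F^\top F\,\Phi(T,t).
\]
Suppose $w^\top P_tL_\infty\equiv0$. Then $F\Phi(T,t)w$ is orthogonal to the range of $F\Phi(T,t)L_\infty$. For $t$ near $T$ this range equals that of $F$, by the rank condition. Hence $F\Phi(T,t)w=0$ and $P_tw=0$ near $T$. By analyticity $P_tw\equiv0$. This proves the first equivalence.

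Next, $w^\top P_tw$ is the optimal cost of the noiseless problem started from $w$ at time $t<T$. As $R$ is positive definite, it vanishes exactly when the zero control has zero cost. This means that $FA^iw=0$ for all $i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Omit the stars. In both cases $(A,\Pi)$ is observable, so $\Sigma_t$ converges. In (E2), $F=(0\ \ Q_1A_{12})$ and $FL_\infty Q_1^\top=(Q_1A_{12})\Sigma'(Q_1A_{12})^\top$, which gives the rank condition. In both cases, observability and injectivity show that $FA^iBR^{-1}v=0$ for all $i$ only if $v=0$. Thus (H.\ref{H}) holds.

Condition (b) is immediate in (E1). In (E2), the controllable subspace projects onto the hidden coordinates, and $\sR^p\times\{0\}$ lies in every $\ker(FA^i)$.
\end{proof}

From now on $K^\star$ and $L^\star$ also denote their meromorphic extensions.

\begin{Lemma}\label{lem:poles}
Suppose (H.\ref{H}) and (b). There is a finite set $\cT\subset(0,\infty)$, empty if $\Sigma^\star_t$ is constant, such that the following holds for $T\notin\cT$. For every $v\in\sR^d\setminus\{0\}$, the function $s\mapsto v^\top K^\star_sL^\star_s$ has a pole at a point of $\sC$ where $L^\star$ is holomorphic.
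\end{Lemma}

\begin{proof}
Omit the stars. The functions $\mathsf P(z)=P_{T-z}$, $\mathsf K(z)=K_{T-z}$ and $L$ do not depend on $T$.

\emph{The derivative $\mathsf P'$ decays exponentially at both ends of $\sR$.} Let $(A_o,B_o,F_o)$ be the system induced on the quotient by $\bigcap_i\ker(FA^i)$, and let $\varpi$ be the quotient map. This system is observable, and it is controllable by (b). By uniqueness, $\mathsf P=\varpi^\top\mathsf P_o\varpi$, where $\mathsf P_o$ is its Riccati solution. The function $-\mathsf P_o(-z)$ solves the same equation with $-A_o$ in place of $A_o$. Applying (R2) to both proves the claim, and shows that $\mathsf P$ has no real poles.

\emph{For $v\in\sC^d\setminus\{0\}$, the function $f=v^\top\mathsf KL_\infty$ has a pole.} Suppose that $f$ is entire. An entire quotient of two entire functions of exponential type has exponential type \cite{Levin}. So $f$ and $f'$ have exponential type. Since $f'$ is square integrable on $\sR$, its Fourier transform has compact support by the Paley--Wiener theorem. The transform is also real analytic, because $f'$ decays exponentially. It is therefore zero, and $f\equiv f(0)=0$. This contradicts \eqref{eq:new}, applied to the real and imaginary parts of $v$.

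The Laurent coefficients of negative order of $f$ are thus linear functionals of $v$ with trivial common kernel. Select $d$ independent ones. This gives poles $z_1,\dots,z_d$ of $\mathsf K$, not necessarily distinct, integers $j_i\ge0$ and vectors $w_i\in\sR^p$ such that
\[
\Delta_\infty=\det\Big(\Res_{z=z_i}(z-z_i)^{j_i}\mathsf K(z)L_\infty w_i\Big)_{i=1}^d\ne0 .
\]

\emph{As $T\to+\infty$, $L_{T+z}\to L_\infty$ locally uniformly in $z\in\sC$.} Use (R1) for $\Sigma$ with $t=T$. The limit $\Sigma_\infty$ is an equilibrium of \eqref{eq:ric}, so
\[
E(z)\binom{I}{\Sigma_\infty}=\binom{I}{\Sigma_\infty}e^{z(D_2\Sigma_\infty-D_1^\top)} .
\]
The exponential is invertible for all $z$. Hence on any compact set the denominator in (R1) is invertible for large $T$, and $\Sigma_{T+z}\to\Sigma_\infty$ uniformly.

\emph{Conclusion.} For $T\in\sC$ such that no $T-z_i$ is a pole of $L$, put
\[
\Delta(T)=\det\Big(\Res_{z=z_i}(z-z_i)^{j_i}\mathsf K(z)L_{T-z}w_i\Big)_{i=1}^d .
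\]
Column $i$ is a fixed linear function of finitely many derivatives of $L$ at $T-z_i$. So $\Delta$ is meromorphic on $\sC$. It is defined for all large real $T$ and tends to $\Delta_\infty\ne0$.

Let $\cT$ consist of those $T>0$ for which some $T-z_i$ is a pole of $L$ or $\Delta(T)=0$. This set is bounded and has no accumulation point in $\sC$, so it is finite. It is empty if $L$ is constant. For $T\notin\cT$ and $v\ne0$, the product of $v^\top$ with some column $i$ is nonzero. Then $v^\top K_sL_s$ has a pole at $s=T-z_i$.
\end{proof}

\subsection{Stability of input-output operators}

Let $\cV$ be the Hilbert space of Volterra operators $(Vw)(t)=\int_0^tV(t,s)w(s)\,\d s$ with square-integrable matrix kernels, of dimensions given by the context. It is closed under products. The classical estimate $\|V^k\|_\HS\le\|V\|_\HS^k/\sqrt{(k-2)!}$ for $k\ge2$ \cite[Section 1.5]{Tricomi} shows that $I+\cV$ is a group. It also shows that inversion is bounded, hence Lipschitz, on bounded sets.

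Let $[\,\cdot\,]_-$ be the orthogonal projection of Hilbert--Schmidt operators onto $\cV$. It restricts a kernel to $\{s<t\}$, so it annihilates $V^*$ for $V\in\cV$. For $V\in\cV$ we write $(V\dot\nu)_t=\int_0^tV(t,s)\,\d\nu_s$.

For a model $\theta$ define $\alpha(t)=\Pi Ae^{At}x$ and
\[
(Gu)(t)=\Pi Bu(t)+\int_0^t\Pi Ae^{A(t-s)}Bu(s)\,\d s,\qquad
(Hw)(t)=w(t)+\int_0^t\Pi Ae^{A(t-s)}L_sw(s)\,\d s .
\]
All these kernels are bounded uniformly on $\Theta$. By \eqref{eq:filter},
\begin{equation}\label{eq:io}
\Pi A\hat X=\alpha+(G-\Pi B)U+(H-I)\dot\nu,\qquad \dot Y=\alpha+GU+H\dot\nu,
\end{equation}
where the second identity is understood after integration in time. Put $\Gamma=HH^*-I$ and
\[
y(t)=\Pi e^{At}x,\qquad b(t)=\Pi e^{At}B,\qquad \gamma(t,s)=\Pi e^{At}\tilde Se^{A^\top s}\Pi^\top,\qquad g_\theta=(y,b,\gamma).
\]
The derivatives of $g_\theta$ at zero are the Markov parameters \eqref{eq:markov}. Moreover,
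\begin{equation}\label{eq:cov}
\Cov(\xi_t,\xi_s)=\int_0^s\gamma(t-\sigma,s-\sigma)\,\d\sigma,\qquad s\le t .
\end{equation}
Indeed, the term $S$ of $\tilde S$ gives the contribution of $W$. The remaining integrand is a derivative in $\sigma$, and it integrates to $\Pi e^{At}\Sigma_0e^{A^\top s}\Pi^\top$ because $\Sigma_0\Pi^\top=0$.

By \eqref{eq:io}, the kernel of $\Gamma$ off the diagonal is $\partial_t\partial_s\Cov(\xi_t,\xi_s)$. Hence
\begin{equation}\label{eq:linear}
\begin{gathered}
\alpha=y',\qquad (Gu)(t)=b(0)u(t)+\int_0^tb'(t-s)u(s)\,\d s,\\
\Gamma(t,s)=\Gamma(s,t)^\top=\partial_1\gamma(t-s,0)+\int_0^s\partial_1\partial_2\gamma(t-\sigma,s-\sigma)\,\d\sigma,\qquad s<t .
\end{gathered}
\end{equation}
So $(\alpha,G,\Gamma)$ is linear in $g_\theta$. The next lemma replaces differentiation in $\theta$ and remains valid at nonminimal models. Primes on $\theta,\alpha,G,H,\Gamma$ label a second model.

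\begin{Lemma}\label{lem:tangent}
Use the $\sL^2$ norm for $\alpha$, the operator norm for $G$, and the Hilbert--Schmidt norm for $\Gamma$ and $H-I$.
\begin{enumerate}[(1)]
\item The map $\theta\mapsto(\alpha,G,\Gamma,H-I)$ is Lipschitz on $(\Theta,\rho)$.
\item Let $\theta_k,\theta_k'\in\Theta$ with $\rho_k=\rho(\theta_k,\theta'_k)>0$. Along a subsequence,
\[
\rho_k^{-1}(\alpha_k-\alpha'_k,\,G_k-G'_k,\,\Gamma_k-\Gamma'_k)\to(\bar\alpha,\bar G,\bar\Gamma)\ne0 .
\]
The limit is given by \eqref{eq:linear} for some entire functions $(\bar y,\bar b,\bar\gamma)$.
\item If also $\rho(\theta_k,\theta^\star)+\rho(\theta'_k,\theta^\star)\to0$, then along this subsequence, with $H$ the operator of $\theta^\star$,
\begin{equation}\label{eq:Hbar}
\rho_k^{-1}(H_k-H'_k)\to\bar H=H[H^{-1}\bar\Gamma H^{-*}]_-,\qquad \bar\Gamma=\bar HH^*+H\bar H^* .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
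By the Cayley--Hamilton theorem, the differences of the Markov parameters of $\theta$ and $\theta'$ satisfy a linear recursion in each index. Its polynomial is the product of the two characteristic polynomials, which is monic, has degree at most $2\bar n$ and has bounded coefficients. So the differences with indices $i,j$ are at most $C^{i+j}\rho(\theta,\theta')$. Summing the Taylor series gives $|g_\theta-g_{\theta'}|\le C\rho(\theta,\theta')$ on each compact subset of $\sC^2$. With \eqref{eq:linear} and Cauchy's estimates, this proves (1) for $\alpha,G,\Gamma$.

For $H$, note that
\[
H'^{-1}(\Gamma-\Gamma')H^{-*}=(H'^{-1}H-I)-(H^{-1}H'-I)^* .
\]
Projecting onto $\cV$ yields
\begin{equation}\label{eq:chol}
H-H'=H'\big[H'^{-1}(\Gamma-\Gamma')H^{-*}\big]_-,
\end{equation}
which completes (1).

By Montel's theorem, a subsequence of $(g_{\theta_k}-g_{\theta_k'})/\rho_k$ converges locally uniformly to an entire $(\bar y,\bar b,\bar\gamma)$. The limit is nonzero, since one of the finitely many derivatives defining $\rho$ has norm one. It can be recovered from $(\bar\alpha,\bar G,\bar\Gamma)$. Indeed, $\bar y(0)=0$, and $(\bar Ge_i)(t)=\bar b(t)e_i$. Also, for $s<t$, the right side of \eqref{eq:cov} with $\bar\gamma$ equals $\int_0^t\int_0^s\bar\Gamma$, and applying $\partial_t+\partial_s$ to it gives $\bar\gamma$. This proves (2).

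For (3), divide by $\rho_k$ and pass to the limit in \eqref{eq:chol} and in $\Gamma-\Gamma'=(H-H')H^*+H'(H-H')^*$.
\end{proof}

Now apply an affine policy $\pi=(\kappa,\cK)$ to the model $\theta$. By \eqref{eq:io} and the stochastic Fubini theorem, the closed loop has the unique solution $\dot Y=a+Z\dot\nu$, $U=u+\cM\dot\nu$, where
\begin{equation}\label{eq:closed}
a=(I-G\cK)^{-1}(\alpha+G\kappa),\quad Z=(I-G\cK)^{-1}H,\quad u=\kappa+\cK a,\quad \cM=\cK Z .
\end{equation}
Here $Z\in I+\cV$ and $\cM\in\cV$. Conversely, each $(u,\cM)\in\sL^2\times\cV$ arises from exactly one policy, namely
\begin{equation}\label{eq:inverse}
\cK=\cM(H+G\cM)^{-1},\qquad \kappa=u-\cK(\alpha+Gu).
\end{equation}
Both maps are Lipschitz on bounded sets, jointly in $(\alpha,G,H)$. The output is Gaussian, and for $w,w'\in\sR^p$,
\begin{equation}\label{eq:moments}
\sE Y_t=y_0+\int_0^ta(s)\,\d s,\qquad
w^\top\Cov(Y_t,Y_s)w'=\big\langle\mathbf 1_{[0,t]}w,\,ZZ^*\mathbf 1_{[0,s]}w'\big\rangle .
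\end{equation}
We write $(u^\theta,\cM^\theta)$ for the pair obtained from $\pi^\theta$ in the model $\theta$. By \eqref{eq:filter},
\begin{equation}\label{eq:M}
\cM^\theta(t,s)=K_t\Phi(t,s)L_s .
\end{equation}

\subsection{Concentration inequality for the recorded moments}

\begin{Lemma}\label{lem:conc}
There is $c_1>0$ with the following property. Let $\theta\in\Theta$, and let $\pi$ be some $e_i$ or the greedy policy of a model in $\Theta$. Let $\hat\mu$ be the average of $m$ independent copies of $\zeta$, under either scheme and for any $N$. Then $\eta=\min\{1,\|\hat\mu-\mu(\theta,\pi)\|\}$ satisfies
\[
\sP(\eta\ge h)\le2e^{-3c_1mh^2}\quad\text{for all }h\ge0,\qquad \sE\,e^{c_1m\eta^2}\le2 .
\]
\end{Lemma}

\begin{proof}
These policies are uniformly bounded. By \eqref{eq:moments}, the Gaussian vectors $Y_t$ have uniformly bounded second moments. Under (S1), $\|\zeta\|\le C(1+|Y_\tau|^2+|Y_{\tau'}|^2)$. Under (S2), $\|\zeta\|\le C(1+N^{-1}\sum_i|Y_{t_i}|^2)$. Jensen's inequality therefore gives $\sE\|\zeta-\sE\zeta\|^k\le\frac12k!\,C^k$ for all $k\ge2$.

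Under this moment condition, Bernstein's inequality in Hilbert space \cite{PS} states that
\[
\sP(\|\hat\mu-\sE\zeta\|\ge h)\le2\exp\Big(-\frac{mh^2}{2(C^2+Ch)}\Big).
\]
Only $h\le1$ matters for $\eta$, so the first claim follows. Integrating it gives $\sE e^{c_1m\eta^2}\le1+\int_0^\infty2e^{-2z}\,\d z=2$.
\end{proof}

\subsection{Regret analysis of the least-squares algorithm}

\paragraph{Step 1: The performance gap.}

\begin{Proposition}\label{prop:gap}
For $\theta,\theta'\in\Theta$ and $\pi$ in a fixed bounded set,
\[
\|\pi^\theta-\pi^{\theta'}\|\le C\rho(\theta,\theta'),\qquad
c\|\pi-\pi^\theta\|^2\le J^\theta(\pi)-J^\theta(\pi^\theta)\le C\|\pi-\pi^\theta\|^2 .
\]
\end{Proposition}

\begin{proof}
Let $\cJ\in\cV$ be integration from zero. By \eqref{eq:io}, the control $U=u+\cM\dot\nu$ gives $F\hat X=(f+Du)+(V+D\cM)\dot\nu$, where
\[
f=Q_0(y_0+\cJ\alpha)+Q_1\alpha,\quad D=Q_0\cJ G+Q_1(G-\Pi B),\quad V=Q_0\cJ H+Q_1(H-I).
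\]
These three objects are bounded and $\rho$-Lipschitz by Lemma \ref{lem:tangent}. On the Hilbert space $\sL^2\times\cV$, put $\mathbf D(u,\cM)=(Du,D\cM)$. The It\^o isometry gives
\[
J^\theta(\pi)=\|(f,V)+\mathbf D(u,\cM)\|^2+\|R^{1/2}(u,\cM)\|^2+\int_0^T\operatorname{tr}(F\Sigma_tF^\top)\,\d t .
\]
Since $\pi^\theta$ is optimal, $(u^\theta,\cM^\theta)=-(R+\mathbf D^*\mathbf D)^{-1}\mathbf D^*(f,V)$. The inverse has norm at most $\|R^{-1}\|$, so this pair is $\rho$-Lipschitz. The excess cost is the quadratic form of $R+\mathbf D^*\mathbf D$ at $(u-u^\theta,\cM-\cM^\theta)$. Both claims now follow from the Lipschitz maps \eqref{eq:closed} and \eqref{eq:inverse}.
\end{proof}

\paragraph{Step 2: Self-exploration and the estimation error.}
In Steps 2 and 3 we assume the hypotheses of Theorem \ref{thm:main}. We take $\cT=\emptyset$ in case (a), take $\cT$ from Lemma \ref{lem:poles} in case (b), and fix $T\notin\cT$.

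\begin{Proposition}\label{prop:self}
Every limit in Lemma \ref{lem:tangent}(3) satisfies
\[
\big(\bar\alpha+\bar Gu^{\theta^\star},\ \bar H+\bar G\cM^{\theta^\star}\big)\ne0 .
\]
\end{Proposition}

\begin{proof}
Omit the stars, and suppose that both components vanish. If $\bar G=0$, then $\bar\alpha=0$, $\bar H=0$, and $\bar\Gamma=0$ by \eqref{eq:Hbar}. This contradicts Lemma \ref{lem:tangent}(2). Hence $\bar b\ne0$. Let $j$ be the least index with $\beta=\bar b^{(j)}(0)\ne0$.

The operator $\bar H=-\bar G\cM$ has the continuous kernel
\[
\bar H(t,s)=-\bar b(0)\cM(t,s)-\int_s^t\bar b'(t-\sigma)\cM(\sigma,s)\,\d\sigma,\qquad s\le t .
\]
By \eqref{eq:M}, $\cM(\sigma,s)=K_sL_s+\cO(\sigma-s)$. Also $\bar b(h)=\beta h^j/j!+\cO(h^{j+1})$. Therefore
\begin{equation}\label{eq:key}
\beta K_sL_s=-j!\,\lim_{h\downarrow0}h^{-j}\bar H(s+h,s),\qquad 0\le s<T .
\end{equation}
Let $v^\top$ be a nonzero row of $\beta$.

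\emph{Case (a).} All gains $L$ are constant, so the kernels of $H_k-H_k'$ depend only on $t-s$. This property passes to the $\sL^2$ limit $\bar H$, and it holds everywhere for the continuous version. Thus \eqref{eq:key} is constant in $s$. Letting $s\uparrow T$ and using $K_T=0$ gives $v^\top K_sL_\infty\equiv0$. This contradicts \eqref{eq:new}.

\emph{Case (b).} By Lemma \ref{lem:poles}, $v^\top K_sL_s$ has a pole $s_0$ at which $L$ is holomorphic. The poles of $L$ form a closed discrete set disjoint from $[0,T]\cup\{s_0\}$. Extend the segment $[0,T]$ to a simple polygonal arc that ends at $s_0$ and avoids this set. A thin neighborhood $\Omega$ of the arc is a simply connected domain on which $L$ is holomorphic.

Let $\cA$ be the class of integral operators on $[0,T]$ whose kernels on $\{s<t\}$ and on $\{s>t\}$ are each restrictions of holomorphic functions on $\Omega^2$. It is closed under sums, adjoints and $[\,\cdot\,]_-$. It is also closed under products. To see this, split $\int_0^TV_1(t,\sigma)V_2(\sigma,s)\,\d\sigma$ at $s$ and $t$. Each of the three pieces integrates a holomorphic function between two of the points $0,s,t,T$. As $\Omega$ is simply connected, each piece extends holomorphically to $\Omega^2$.

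By \eqref{eq:linear}, $\bar\Gamma\in\cA$. By definition, $H-I\in\cA$. To invert $H$, write $f=Hw$ as $f=w+\Pi A\chi$, where $\dot\chi=A\chi+Lw$ and $\chi_0=0$. Then $\dot\chi=(A-L\Pi A)\chi+Lf$, so $H^{-1}-I$ has the Volterra kernel
\[
-\Pi A\,\Psi(t)\Psi(s)^{-1}L_s,\qquad \Psi'=(A-L\Pi A)\Psi,\quad \Psi(0)=I .
\]
The matrix $\Psi$ is holomorphic and invertible on $\Omega$. Hence $H^{-1}-I\in\cA$, and \eqref{eq:Hbar} gives $\bar H\in\cA$.

The right side of \eqref{eq:key} is therefore $-\partial_t^j\bar H(t,s)|_{t=s}$, computed from the holomorphic extension of the kernel on $\{s<t\}$. It is holomorphic on $\Omega$. By the identity theorem, $v^\top K_sL_s$ has no pole in $\Omega$. This contradicts the choice of $s_0$.
\end{proof}

\begin{Proposition}\label{prop:stab}
There are $c_2,\eps\in(0,1)$ and $N_0\in\sN$ such that the following hold under (S1), and under (S2) with any $N\ge N_0$.
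\begin{enumerate}[(1)]
\item For all $\theta,\theta'\in\Theta$, we have $\max_i\|\mu(\theta,e_i)-\mu(\theta',e_i)\|\ge c_2\rho(\theta,\theta')$.
\item If $\rho(\theta,\theta^\star)$, $\rho(\theta',\theta^\star)$ and $\|\pi-\pi^{\theta^\star}\|$ are at most $\eps$, then $\|\mu(\theta,\pi)-\mu(\theta',\pi)\|\ge c_2\rho(\theta,\theta')$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\omega(\theta,\pi)(t,s)=(\sE Y_t,\sE[Y_tY_s^\top])$. Then $\mu=\mathcal I\omega$. Under (S1), $(\mathcal I\omega)(t,s)=T^{-2}\int_0^t\int_0^s\omega$. Under (S2), $\mathcal I$ is piecewise constant interpolation on the grid. We use the following observation.

\begin{itemize}
\item[$(*)$] Let continuous functions $f_k$ converge uniformly to $f$. Let $\mathcal I_k$ be the map of (S1), or of (S2) with $N\ge k$. If $\|\mathcal I_kf_k\|\to0$, then $f=0$.
\end{itemize}
Along a subsequence using (S1), this holds because $\mathcal I$ is continuous and injective. Along one using (S2), it holds because $\mathcal I_kf_k\to f$ uniformly.

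Suppose that (2) fails for every choice of constants. Then there are $\theta_k,\theta_k'$ tending to $\theta^\star$ for $\rho$, policies $\pi_k\to\pi^{\theta^\star}$, and maps $\mathcal I_k$ as in $(*)$, such that $\rho_k=\rho(\theta_k,\theta_k')>0$ and
\[
\|\mathcal I_kf_k\|\to0,\qquad f_k=\rho_k^{-1}\big(\omega(\theta_k,\pi_k)-\omega(\theta'_k,\pi_k)\big).
\]
Pass to a subsequence as in Lemma \ref{lem:tangent}. Subtracting the closed-loop equations \eqref{eq:closed} of the two models gives
\begin{align*}
(I-G'_k\cK_k)(a_k-a'_k)&=\alpha_k-\alpha'_k+(G_k-G'_k)u_k,\\
(I-G'_k\cK_k)(Z_k-Z'_k)&=H_k-H'_k+(G_k-G'_k)\cM_k .
\end{align*}
So $\rho_k^{-1}(a_k-a_k',Z_k-Z_k')$ converges in $\sL^2\times\cV$ to
\[
(\bar a,\bar Z)=(I-G\cK)^{-1}\big(\bar\alpha+\bar Gu^{\theta^\star},\ \bar H+\bar G\cM^{\theta^\star}\big),
\]
where $G$, $\cK$ and, below, $Z$ belong to $(\theta^\star,\pi^{\theta^\star})$. By Proposition \ref{prop:self}, $(\bar a,\bar Z)\ne0$.

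By \eqref{eq:moments}, $f_k$ converges uniformly, and by $(*)$ its limit is zero. The first component of the limit gives $\bar a=0$. The second then gives $\bar ZZ^*+Z\bar Z^*=0$, because the functions $\mathbf 1_{[0,t]}w$ span a dense subspace of $\sL^2$. Thus $Z^{-1}\bar Z=-(Z^{-1}\bar Z)^*$. Projecting onto $\cV$ gives $\bar Z=0$, a contradiction.

If (1) fails, we obtain sequences $\theta_k,\theta'_k$ in the same way, with each $e_i$ in place of $\pi_k$. By compactness we may assume that both converge in $\Theta$ and that Lemma \ref{lem:tangent}(2) applies. Under $e_i$ we have $a=\alpha+Ge_i$ and $ZZ^*=I+\Gamma$. So \eqref{eq:moments} and $(*)$ give $\bar\alpha+\bar Ge_i=0$ for $0\le i\le d$, and $\bar\Gamma=0$. Since $e_0=0$ and $\bar Ge_i=\bar be_i$, we get $(\bar\alpha,\bar G,\bar\Gamma)=0$. This contradicts Lemma \ref{lem:tangent}(2).
\end{proof}

\paragraph{Step 3: Proof of Theorem \ref{thm:main}.}
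By Proposition \ref{prop:gap}, there is $\eps_0\in(0,\eps/3]$ such that $\rho(\theta,\theta^\star)\le3\eps_0$ implies $\|\pi^\theta-\pi^{\theta^\star}\|\le\eps$. Let the true model be $\theta^\circ$, with $\rho(\theta^\circ,\theta^\star)\le\eps_0$. Take $C_0\ge\eps_0^{-4}$, so that $r\le\eps_0$.

The definition of $\theta_1$ and Proposition \ref{prop:stab}(1) give
\[
c_2\rho(\theta_1,\theta^\circ)\le2\max_i\|\hat\mu_{0,i}-\mu(\theta^\circ,e_i)\| .
\]
Note that $m_0r^2\ge\sqrt{C_0}\ln(2/\delta)$ and $\ln(2/\delta)\ge\ln2$. For $C_0$ large enough, independently of $\delta$, Lemma \ref{lem:conc} therefore yields
\begin{equation}\label{eq:event1}
\sP\big(\rho(\theta_1,\theta^\circ)>r\big)\le2(d+1)\exp\big(-\tfrac34c_1c_2^2m_0r^2\big)\le\delta/2 .
\end{equation}

For $\ell\ge1$ put $\eta_\ell=\min\{1,\|\hat\mu_\ell-\mu(\theta^\circ,\pi^{\theta_\ell})\|\}$. Given the earlier cycles, the records of cycle $\ell$ are independent and identically distributed. By Lemma \ref{lem:conc}, the process $2^{-k}\exp(c_1\sum_{\ell=1}^km_\ell\eta_\ell^2)$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, with probability at least $1-\delta/2$,
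\begin{equation}\label{eq:event2}
c_1\sum_{\ell=1}^km_\ell\eta_\ell^2\le k\ln2+\ln(2/\delta)\qquad\text{for all }k\in\sN .
\end{equation}

Work on the event that $\rho(\theta_1,\theta^\circ)\le r$ and \eqref{eq:event2} holds. By \eqref{eq:event1} it has probability at least $1-\delta$. On this event $\theta^\circ\in\Theta_1$, and every point of $\Theta_1$ is within $3\eps_0$ of $\theta^\star$. So Proposition \ref{prop:stab}(2) applies in every cycle. With the definition of $\theta_{\ell+1}$, it gives
\[
c_2\rho(\theta_{\ell+1},\theta^\circ)\le2\|\hat\mu_\ell-\mu(\theta^\circ,\pi^{\theta_\ell})\| .
\]
As $\rho$ is bounded, $\rho(\theta_{\ell+1},\theta^\circ)\le C\eta_\ell$. By Proposition \ref{prop:gap}, cycle $\ell+1$ contributes at most $Cm_\ell\eta_\ell^2$ to the regret.

Cycles $0$ and $1$ contain $(d+3)m_0$ episodes, each with bounded loss. Cycle $\ell+1$ starts within the first $M$ episodes only if $m_\ell\le M$, which forces $\ell\le\log_2M$. Hence \eqref{eq:event2} gives, for all $M$,
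\[
\cR(M)\le Cm_0+C\sum_{1\le\ell\le\log_2M}m_\ell\eta_\ell^2\le C\big(m_0+\ln M+\ln(2/\delta)\big)\le C'(m_0+\ln M).
\]
This proves the theorem. \qed

\subsection{Regret analysis with one record per episode}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We bound the information by the regret, as in \cite{SF,CCK}. Write $\pi^\phi$ for the greedy policy of $\vartheta_\phi$. Its gain is $-\tanh(T-t)O_{-\phi}$, so
\begin{equation}\label{eq:sep}
\|\pi^\phi-\pi^{\phi'}\|=2\big|\sin\tfrac{\phi-\phi'}2\big|\,\|\pi^0\|,\qquad \pi^0\ne0 .
\end{equation}
We may enlarge $\bar C$ so that $\|\pi^0\|\le\bar C$.

Let $\iota_t:\sR^2\to\sL^2$ be the isometry $w\mapsto t^{-1/2}\mathbf 1_{[0,t]}w$. Under $(\vartheta_\phi,\pi)$, the vector $Y_t/\sqrt t$ is Gaussian. By \eqref{eq:closed} and \eqref{eq:moments}, its mean and covariance are
\[
f_t(\phi,\pi)=\big(\iota_t^*ZO_\phi\kappa,\ \iota_t^*ZZ^*\iota_t\big),\qquad Z=(I-O_\phi\cK)^{-1}.
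\]
The operators $Z$ and $Z^{-1}$ are uniformly bounded for $\|\pi\|\le\bar C$. So the covariance lies between $cI$ and $CI$, and the second derivatives of $f_t$ in $(\phi,\pi)$ are bounded uniformly in $t$.

Under $(\vartheta_\phi,\pi^0)$, the mean of $Y_t$ is zero and its covariance is $\lambda_tI$, where
\[
\dot\lambda_t=1-2\cos\phi\,\tanh(T-t)\lambda_t,\qquad \lambda_0=0 .
\]
Thus $f_t(\phi,\pi^0)=f_t(-\phi,\pi^0)$. The bound on the mixed derivative now gives
\[
|f_t(\phi,\pi)-f_t(-\phi,\pi)|\le C|\phi|\,\|\pi-\pi^0\| .
\]
Hence the Kullback--Leibler divergence between the two laws of one record is at most $C\phi^2\|\pi-\pi^0\|^2$.

Take $\phi=M^{-1/4}$. Let $\sP_\pm$ be the laws of the learner's history under $\vartheta_{\pm\phi}$, and let $\cR_\pm$ be the corresponding regrets after $M$ episodes. If $\sE_+\cR_+\ge\sqrt M$, we are done. Otherwise the chain rule, Proposition \ref{prop:gap} and \eqref{eq:sep} give
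\[
\mathrm{KL}(\sP_+\|\sP_-)\le C\phi^2\,\sE_+\sum_{i=1}^M\|\pi_i-\pi^0\|^2\le C\phi^2\big(\sE_+\cR_++M\phi^2\big)\le C .
\]
For every history, the same two results give $\cR_++\cR_-\ge cM\|\pi^\phi-\pi^{-\phi}\|^2\ge c\sqrt M$. Finally, the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} states that $\int\min(\d\sP_+,\d\sP_-)\ge\frac12e^{-\mathrm{KL}(\sP_+\|\sP_-)}$. Therefore $\sE_+\cR_++\sE_-\cR_-\ge c\sqrt M$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BGHZ} M. Basei, X. Guo, A. Hu and Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. \emph{J. Mach. Learn. Res.} 23(178):1--34, 2022.

\bibitem{BT} G. Battistelli and P. Tesi. Switching control for parameter identifiability of uncertain systems. arXiv:1504.04123, 2015.

\bibitem{BHX} J. Blanchet, L. Hao and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

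\bibitem{CCK} A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. \emph{ICML}, 2020.

\bibitem{GK} I. Gohberg and M. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.

\bibitem{GHZ} X. Guo, A. Hu and Y. Zhang. Reinforcement learning for linear-convex models with jumps via stability analysis of feedback controls. \emph{SIAM J. Control Optim.} 61, 2023.

\bibitem{Kailath} T. Kailath. Some new algorithms for recursive estimation in constant linear systems. \emph{IEEE Trans. Inform. Theory} 19, 1973.

\bibitem{KS} H. Kwakernaak and R. Sivan. \emph{Linear Optimal Control Systems}. Wiley, 1972.

\bibitem{Lale} S. Lale, K. Azizzadenesheli, B. Hassibi and A. Anandkumar. Logarithmic regret bound in partially observable linear dynamical systems. \emph{NeurIPS}, 2020.

\bibitem{Levin} B. Ya. Levin. \emph{Lectures on Entire Functions}. AMS, 1996.

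\bibitem{LS} R. Liptser and A. Shiryaev. \emph{Statistics of Random Processes I}. Second edition, Springer, 2001.

\bibitem{Liu} Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

\bibitem{MTR} H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. \emph{NeurIPS}, 2019.

\bibitem{PS} I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30:143--148, 1986.

\bibitem{SF} M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020.

\bibitem{SLG} T. S\"oderstr\"om, L. Ljung and I. Gustavsson. Identifiability conditions for linear multivariable systems operating under feedback. \emph{IEEE Trans. Automat. Control} 21, 1976.

\bibitem{STZ} L. Szpruch, T. Treetanthiploet and Y. Zhang. Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264, 2021.

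\bibitem{Tricomi} F. Tricomi. \emph{Integral Equations}. Interscience, 1957.

\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{YZ} C. Yao and Y. Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725, 2026.

\bibitem{Zhao} R. Zhao et al. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. arXiv:2505.14821, 2025.

\bibitem{ZLZ} H. Zhou, J. Li and J. Zhang. Finite sample analyses for continuous-time linear systems: system identification and online control. \emph{NeurIPS}, 2025.

\bibitem{ZS} I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

\end{thebibliography}

\end{document}
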